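# Clustering mixtures of product distributions at logarithmic separation in non-sparse settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider clustering a mixture of $k$ product distributions on $d$ features. The marginal distributions are unknown and may differ between populations. For such mixtures, known polynomial-time algorithms need the distances between the centres to grow as a power of $k$. We show that distances of order $\sqrt{\log k}$, which is the optimal order, suffice when the differences of the centres are non-sparse. The features need only have bounded variances, and no moments are needed if they are symmetric. If each difference is spread over at least $s$ features, where $s$ exceeds a polylogarithmic threshold, the running time for equal weights is $d^{O(1)}k^{O(\gamma)}$, with $\gamma$ of order $\log(d/\log k)/\log(s/\log k)$. This is polynomial when $s$ is any fixed positive power of $d$ and $s\ge(\log k)^2$. We also prove a statistical query lower bound of $k^{\Omega(\gamma)}$ for $\gamma\ge2$.

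**Keywords:** Bias correction; Heavy tails; Latent class model; Method of moments; Statistical queries

## 1 Introduction

Unlabelled data with many features and many hidden classes arise in population genetics, text analysis and survey research. The standard model treats the features as independent within each class. It is seldom reasonable to assume also that they are Gaussian, or that all classes share one noise distribution. Yet the algorithms that come close to the statistical limit of clustering rely on such assumptions.

Let $\pi_1,\dots,\pi_k$, $k\ge2$, be unknown populations. An observation $x=(x_1,\dots,x_d)$ comes from $\pi_i$ with probability $w_i\ge w$, and its label is hidden. Within each population the features $x_1,\dots,x_d$ are independent. From i.i.d. observations we want to construct a classifier, possibly randomized. We write $e(i)$ for its probability of misclassifying a new observation from $\pi_i$, once its labels are matched with the populations. For real features with variances at most $\sigma^2$, let $\mu_i$ be the mean vector of $\pi_i$ and put
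$$\Delta=\min_{i\ne i'}\|\mu_i-\mu_{i'}\|.$$
Throughout, $\|\cdot\|$ is the Euclidean or operator norm. We take equal weights in describing earlier work.

Spectral methods work when $\Delta$ is about $\sigma\sqrt k$; see Achlioptas and McSherry (2005) and Diakonikolas et al. (2022). Dasgupta et al. (2005) studied symmetric product distributions with heavy tails. They introduced the slope ratio $\|\mu_i-\mu_{i'}\|/\|\mu_i-\mu_{i'}\|_\infty$, which measures non-sparsity. Their algorithm uses exhaustive search, and needs both the separation and the slope ratio to be polynomial in $k$. Chaudhuri and Rao (2008a,b) obtained polynomial time under a spreading condition, with separation of order $\sqrt k$ up to logarithms. Under conditions on higher moments, Hopkins and Li (2018) and Kothari, Steinhardt and Steurer (2018) reached separation $k^c$ in polynomial time for any fixed $c>0$, and polylogarithmic separation in quasi-polynomial time. Feldman, O'Donnell and Servedio (2008), Chen and Moitra (2019) and Gordon et al. (2024) treated discrete product mixtures that need not be clusterable, in time at least exponential in $k$.

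For Gaussians with identity covariance, Regev and Vijayaraghavan (2017) asked whether separation of order $\sqrt{\log k}$ allows polynomial time. Li and Liu (2022) achieved $(\log k)^{1/2+c}$. They also achieved $(\log k)^{1+c}$ for translates of one Poincaré distribution from which samples are available, provided that the distances are polynomially related. Diakonikolas and Kane (2025) achieved $\sqrt{\log k}$ for Gaussians whose distances are comparable. Do and Dao (2026) gave polynomial-time density estimation for Gaussian location mixtures. These results all use a noise distribution common to the populations. To our knowledge, it has remained open whether separation $k^{o(1)}$ allows polynomial time for product distributions with unknown, population-specific marginals, even under a spreading condition.

In this paper, we answer this question at the optimal separation. We assume that
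$$\|\mu_i-\mu_{i'}\|^2\ge s\,\|\mu_i-\mu_{i'}\|_\infty^2\qquad(i\ne i'),\tag{1.1}$$
so that no feature carries more than a fraction $1/s$ of a squared distance. We obtain $e(i)\le\varepsilon$ for all $i$ when $\Delta\ge C\sigma\sqrt{\log(k/\varepsilon)}$, where $C$ is an absolute constant. There is no upper bound on the distances and no rank condition on the means, and $k$ may be much larger than $d$. We also determine, up to a constant factor and with a statistical query lower bound, how the exponent of the running time depends on $s$.

We work with a general way of comparing two observations. For each $j$, let $\psi_j$ be an $\mathbb R^m$-valued function with $\psi_j(x,y)=-\psi_j(y,x)$. Put $p=md$. For independent $x\in\pi_i$ and $x'\in\pi_{i'}$, let
$$z_j=\psi_j(x_j,x_j'),\qquad \nu_{ii'j}=E(z_j),\qquad \nu_{ii'}=(\nu_{ii'1},\dots,\nu_{ii'd})\in\mathbb R^p.\tag{1.2}$$
Antisymmetry gives $\nu_{ii}=0$. Four choices are of particular interest:

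- **(I)** $\psi_j(x,y)=(x-y)/(\sqrt2\sigma)$, for bounded variances;
- **(II)** $\psi_j(x,y)=\max[-1,\min\{1,(x-y)/(4R)\}]$, for heavy tails;
- **(III)** $\psi_j(x,y)=(x-y,\ x^2-y^2)/2$, for differences in both means and variances;
- **(IV)** $\psi_j(x,y)=(\mathbf e_x-\mathbf e_y)/\sqrt2$, for categorical features, where $\mathbf e_x$ is the indicator vector of category $x$.

Our construction uses several known ideas. Building a subspace of a tensor product one factor at a time is the method of Li and Liu (2022) and Diakonikolas and Kane (2025), who also reduce clustering to a test on pairs. Bakshi et al. (2025) use a related spectral truncation for quantum states. Random splitting of features appears in Chaudhuri and Rao (2008a). Removing the diagonal terms of a quadratic statistic, so that unknown variances cause no bias, appears in Bai and Saranadasa (1996), Jain and Oh (2014) and Aoshima and Yata (2015).

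The tensor method needs an unbiased estimator of tensor powers of the means. None exists here, because a squared mean cannot be estimated without bias from one observation of an unknown distribution. We replace the missing diagonal by a constant upper bound. The resulting matrices are no longer of low rank, but they dominate the desired ones. Non-sparsity makes the constant small, and then few eigenvalues are large. A trace-penalized quadratic rule removes the cost of the surplus dimensions, and a sequence of filters removes any restriction on the largest distance.

Section 2 states the clustering guarantee, and Section 3 constructs the classifier. Section 4 gives the lower bound, Section 5 an example, and Section 6 concluding remarks. The proofs are in the appendices.

## 2 Polynomial-time clustering in non-sparse settings

### 2.1 Preliminary

Fix $\varepsilon\in(0,1/2]$, and let
$$t=\Big\lceil2\log\frac1{w\varepsilon}\Big\rceil+14,\qquad \ell=\log(e+p/t).$$
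Let $C_0$ be a large absolute constant. The value $C_0=e^{300}$ works, and we have not tried to reduce it. The letter $C$ denotes absolute constants that may change between occurrences. We count arithmetic operations on real numbers. Evaluating a coordinate of $\psi_j$ or drawing a uniform variable has unit cost, and an eigen-decomposition has polynomial cost.

Our only distributional assumption, besides independence of the features, is the following.

**(A-i)** For all $i,i',j$, including $i=i'$, the vector $z_j$ in (1.2) has a covariance matrix with $\mathrm{Var}(z_j)\preceq I_m$.

We impose two conditions for all $i\ne i'$.

**(C-i)** $\|\nu_{ii'}\|^2\ge C_0t$.

**(C-ii)** $\|\nu_{ii'}\|^2\ge s\max_j\|\nu_{ii'j}\|^2$, where $s\ge C_0t\ell^4$.

These conditions imply $s\le d\le p$. Hence
$$\gamma=\frac{\log(p/t)}{\log(s/t)}\ge1.\tag{2.1}$$

**Theorem 2.1.** *Assume (A-i), (C-i) and (C-ii). There is an algorithm that takes $w,\varepsilon,s$ and the $\psi_j$ as input, uses at most*
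$$p^C(w\varepsilon)^{-C\gamma}\tag{2.2}$$
*unlabelled observations and operations, and with probability at least $1-\varepsilon$ returns a classifier with $k$ labels such that*
$$e(i)\le\varepsilon\quad\text{for all }i.\tag{2.3}$$
*The cost of classifying a new observation is also at most (2.2).*

**Remark 1.** If $s/t\ge(p/t)^c$ for a fixed $c>0$, then $\gamma\le1/c$ and (2.2) is polynomial in $p$, $1/w$ and $1/\varepsilon$. The lower bound on $s$ in (C-ii) then holds as soon as $s/t$ exceeds a constant depending on $c$. In particular, $s\ge\max(p^c,t^2)$ gives $\gamma\le2/c$. The separation in (C-i) depends on neither $p$ nor $c$.

### 2.2 Clustering for (I) to (IV)

**Corollary 2.1.** *Suppose that all features have variance at most $\sigma^2$ in every population. Assume $\Delta^2\ge2C_0\sigma^2t$, and (1.1) with $s\ge C_0t\ell^4$. Then (I) gives the conclusion of Theorem 2.1.*

**Remark 2.** For equal weights and $\varepsilon\le1/4$, this separation is optimal up to a constant, even when the populations are known. Take $\pi_i=N(\mu_i,\sigma^2I_d)$, where the $\mu_i$ are a common multiple of the indicators of disjoint sets of size $s$. All distances equal $\Delta$, and (1.1) holds. Under (2.3), Fano's inequality gives $\Delta^2/(2\sigma^2)\ge(1-\varepsilon)\log k-\log2$. Comparing two populations gives $\Phi\{-\Delta/(2\sigma)\}\le\varepsilon$, where $\Phi$ is the standard normal distribution function. Thus $\Delta^2$ must be at least of order $\sigma^2\log(k/\varepsilon)$.

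The next corollary covers the heavy-tailed setting of Dasgupta et al. (2005). Here $\mu_i$ is the centre of symmetry.

**Corollary 2.2.** *Suppose that, in $\pi_i$, each $x_j$ is symmetric about $\mu_{ij}$ and $P(|x_j-\mu_{ij}|\le R)\ge1/2$. Assume $\Delta^2\ge256C_0R^2t$, and (1.1) with $s\ge64C_0t\ell^4$. Then (II) gives the conclusion of Theorem 2.1.*

The populations need not differ in location at all. Write $E_i$ and $P_i$ for expectation and probability in $\pi_i$.

**Corollary 2.3.** *If $E_i(x_j^4)\le1$ for all $i,j$, then (III) satisfies (A-i), with*
$$4\|\nu_{ii'j}\|^2=(\mu_{ij}-\mu_{i'j})^2+\{E_i(x_j^2)-E_{i'}(x_j^2)\}^2.$$
*For features with $m$ categories, (IV) satisfies (A-i), with*
$$2\|\nu_{ii'j}\|^2=\sum_{c=1}^m\{P_i(x_j=c)-P_{i'}(x_j=c)\}^2.$$
*In either case, (C-i) and (C-ii) give the conclusion of Theorem 2.1.*

## 3 Construction of the classifier

We construct a test that accepts a pair of observations when they come from the same population. Assumption (A-i) and conditions (C-i) and (C-ii) are in force throughout this section.

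### 3.1 Preliminary

Call $u=(i,i')$ the *type* of a pair, and write $P_u$ and $E_u$ for conditioning on it. There are at most $e^t$ types, each with probability $w_u=w_iw_{i'}\ge e^{-t}$. Given the type, $z_1,\dots,z_d$ are independent. Set
$$\Lambda=e^{60},\quad \eta=e^{-23t},\quad \beta=e^{-4t},\quad \Theta=e^{8t},\quad \tau=(t/s)^{1/4},\quad D=e^{822\gamma t}.$$

The test has *levels* $h=1,\dots,H$, where $H=2+\lceil\ell\rceil\le4\ell$. Level $h$ has $1440h$ *groups*, and each group has $t$ *blocks*. Each feature is assigned independently to at most one block. It goes to a given block of level $h$ with probability
$$q_h=1/(2400th^3).$$
This is possible because $\sum_h1440ht\,q_h\le0.6\sum_hh^{-2}<1$. Define
$$\kappa_h^2=\frac{\Lambda^{h-1}}{h^3}\ge1,\qquad \rho_{uh}=\frac{q_h\|\nu_u\|^2}{\kappa_h^2}=\frac{\|\nu_u\|^2}{2400t\Lambda^{h-1}}.$$
At level $h$, a type $u$ is

- *small* if $\rho_{uh}\le1$;
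- a *target* if $\Lambda<\rho_{uh}\le\Lambda^2$, or if $h=H$ and $\rho_{uH}>\Lambda$;
- *far* if $\rho_{uh}>\Lambda^3$. We use this term only for $h\le H-2$.

A type $(i,i)$ is small at every level. By (C-i), every other type is a target of exactly one level.

Fix a group of level $h$, with blocks $B_1,\dots,B_t$, and put $p_b=m|B_b|$. Let $\xi_1,\dots,\xi_t$ be independent uniform variables on $[0,2]$, drawn afresh for each group and each pair. Define
$$v_b=\big(\xi_b,\ (z_j/\kappa_h)_{j\in B_b}\big),\qquad a_{ub}=E_u(v_b)=\big(1,\ (\nu_{uj}/\kappa_h)_{j\in B_b}\big),$$
$$V=v_1\otimes\cdots\otimes v_t,\qquad a_u=a_{u1}\otimes\cdots\otimes a_{ut}.$$

**Proposition 3.1.** *If $\rho_{uh}\le\Lambda^3$, then $\|\nu_{uj}\|^2/\kappa_h^2\le\tau$ for all $j$. Moreover, with probability at least $1-e^{-t}/2$ over the assignment, the following hold for all levels, groups and types:*
$$\sum_b(\|a_{ub}\|^2-1)\le2t\rho_{uh},\qquad \sum_bp_b\le2tq_hp,\tag{3.1}$$
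$$(1+\rho_{uh}/2)^{t/2}\le\|a_u\|^2\le(1+2\rho_{uh})^t.\tag{3.2}$$

In Sections 3.2 and 3.3 we fix an assignment with these properties.

### 3.2 Bias-corrected estimation of a subspace

Let $h\le H-2$, and suppose that the tests of the higher levels have been constructed. Let $F$ be the indicator that a pair is accepted at all levels $g\ge h+2$. Level $h+1$ is left out because it may reject targets of level $h$. Given the type, $F$ is independent of the vectors $v_b$ of the present group. Put $\omega_u=w_uP_u(F=1)$. The proof of Theorem 3.1 will verify the following conditions.

**(C-iii)** $\omega_u\ge e^{-2t}$ for every target $u$.

**(C-iv)** $\sum_{u\text{ far}}\omega_u(4^t\|a_u\|^2)^2\le\eta$.

Form $T_b$ from $v_bv_b^T$ by replacing the entry $\xi_b^2$ with $1$, and each diagonal submatrix $z_jz_j^T/\kappa_h^2$ with $\tau I_m$. Independence gives
$$E_u(T_b)=a_{ub}a_{ub}^T+K_{ub},\qquad K_{ub}=\mathrm{diag}\big(0,\ (\tau I_m-\nu_{uj}\nu_{uj}^T/\kappa_h^2)_{j\in B_b}\big).\tag{3.3}$$
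The unknown variances do not appear in (3.3). By Proposition 3.1,
$$0\preceq K_{ub}\preceq\tau I\quad\text{unless }u\text{ is far}.\tag{3.4}$$

Put $T^{(r)}=T_1\otimes\cdots\otimes T_r$ and $W_0=\mathbb R$. For $r=1,\dots,t$, proceed as follows.

1. Let $U_r=W_{r-1}\otimes\mathbb R^{1+p_r}$.
2. Average the compression of $FT^{(r)}$ to $U_r$ over fresh pairs, obtaining $\hat M_r$.
3. Let $W_r\subset U_r$ be spanned by the eigenvectors of $\hat M_r$ with eigenvalues greater than $3\eta$.

The full tensors are never formed. Let the columns of $Q_r$ be an orthonormal basis of $W_r$, written in the coordinates of $U_r$. Starting from $G_0=\phi_0=1$, compute
$$G_r=Q_r^T(G_{r-1}\otimes T_r)Q_r,\qquad \phi_r=Q_r^T(\phi_{r-1}\otimes v_r).\tag{3.5}$$
Then $G_{r-1}\otimes T_r$ is the compression of $T^{(r)}$ to $U_r$. Also, $\phi=\phi_t$ is the coordinate vector of the projection of $V$ onto $W_t$.

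**Proposition 3.2.** *Assume (C-iii) and (C-iv), and let $\delta\in(0,1)$. With $(pD/\delta)^C$ pairs and operations, the following hold with probability at least $1-\delta$: $\dim W_r\le D$ for all $r$, and*
$$\mathrm{dist}(a_u,W_t)^2\le e^{-20t}\|a_u\|^2\quad\text{for every target }u.\tag{3.6}$$

### 3.3 A quadratic rule for each group

The statistic $\|\phi\|^2$ collects noise from up to $D$ directions. Using it would make the required separation depend on $\gamma$. We therefore learn a quadratic form of small trace. For $A\succeq0$, define
$$L(A)=E\{F(1-\phi^TA\phi/\Theta)_+\}+\beta\,\mathrm{tr}(A).\tag{3.7}$$
This convex function involves no labels. Let $\hat L$ be its empirical version on fresh pairs. Choose $\hat A$ to minimize $\hat L$, up to an additive error $\beta$, over $A\succeq0$ with $\mathrm{tr}(A)\le1/\beta$.

For $h\le H-2$, the group accepts a pair if $\phi^T\hat A\phi\le\Theta/2$. For $h\in\{H-1,H\}$ there is no training, and the group accepts if $\|V\|^2=\prod_b\|v_b\|^2\le\Theta/2$.

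**Proposition 3.3.** *Every group of level $H-1$ or $H$ satisfies*
$$P_u(\text{reject})\le e^{-t}\ \text{ for small }u,\qquad P_u(\text{accept})\le\rho_{uh}^{-t/120}\ \text{ for targets }u.\tag{3.8}$$
*For $h\le H-2$, assume (C-iii), (C-iv) and the conclusions of Proposition 3.2. With $(pD/\delta)^C$ further pairs and operations, the trained group satisfies (3.8) with probability at least $1-\delta$.*

### 3.4 Combination of the levels

A level accepts a pair if at least half of its groups accept it. We construct the levels in the order $H,H-1,\dots,1$. The final test accepts if every level accepts. The algorithm stops if it exceeds its budget of operations.

**Theorem 3.1.** *The test can be constructed and evaluated with $(pD)^C$ observations and operations. With probability at least $1-e^{-t}$ over the construction,*
$$P_{(i,i)}(\text{reject})\le e^{-2t},\qquad P_{(i,i')}(\text{accept})\le e^{-2t}\qquad\text{for all }i\ne i'.$$

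To obtain a classifier, draw $n_0=\lceil t/w\rceil$ fresh observations. Join two of them if the test accepts the pair, and choose one representative from each connected component. Assign a new observation to the first representative with which it is accepted, and arbitrarily if there is none.

## 4 Lower bound in sparse settings

### 4.1 Preliminary

We use the statistical query model of Kearns (1998) and Feldman et al. (2017). An algorithm adaptively chooses functions $f$ with values in $[-1,1]$. For each one, an oracle returns a number within a tolerance $\alpha$ of the expectation of $f$ under the mixture. The algorithm must succeed for every such oracle.

Parity constructions are the usual source of hardness for product mixtures; see Feldman, O'Donnell and Servedio (2008) and Chen and Moitra (2019). Diakonikolas et al. (2023) proved lower bounds for separated Gaussian mixtures with dependent features. We use a linear code to obtain separation, condition (1.1) and vanishing low-order moments together.

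**Theorem 4.1.** *Let $n\ge4$, $s\ge4n$ and $d\ge48s$ be integers. Let $k=2^n$ and $\theta\in(0,1]$. There is a family of equally weighted mixtures of $k$ product distributions on $\{-1,1\}^d$, each satisfying (1.1) and $\Delta^2\ge4\theta^2s$, with the following property. Suppose that an algorithm makes at most $Q$ queries of tolerance $\alpha$ and, for every mixture in the family, returns with probability at least $2/3$ a classifier whose average error rate is at most $1/10$. Then*
$$\frac Q{\alpha^2}\ge\frac12k^{\gamma_*},\qquad \gamma_*=\frac{\log\{d/(4s)\}}{3\log(16s/n)}.$$

### 4.2 Comparison of the bounds

Take $w=1/k$, $\varepsilon=1/10$ and $\sigma=1$, so that $n\le t\le7n$. Suppose that $s\ge C_0t\ell^4$, $\theta^2\ge C_0t/(2s)$ and $\gamma\ge2$. Then $d/s\ge s/t\ge C_0$, so Theorem 4.1 applies. Its mixtures satisfy the assumptions of Corollary 2.1.

Since $16s/n\le(s/t)^2$ and $d/(4s)\ge(d/s)^{1/2}$, we have $\gamma_*\ge(\gamma-1)/12\ge\gamma/24$. The upper and lower bounds are therefore
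$$d^Ck^{C\gamma}\qquad\text{and}\qquad\tfrac12k^{\gamma/24}.$$
The exponents of $k$ agree up to a constant factor. The lower bound concerns statistical query algorithms, and we do not claim it for all algorithms.

## 5 Example: Cauchy populations

Let $k=d$ be a large power of two, with equal weights and $\varepsilon=1/10$. Let every feature in every population be Cauchy, with its own unknown scale of at most $1$. Choose sets $S_1,\dots,S_k$ of $s$ features each, with pairwise intersections of size at most $s/2$. Let $\mu_i$ equal $(256C_0t/s)^{1/2}$ on $S_i$ and $0$ elsewhere. All distances are of order $\sqrt{\log k}$, and no feature has a mean.

For $s=\lceil d^{1/10}\rceil$ we have $\gamma\to10$, and Corollary 2.2 gives polynomial time. For $s=\lceil(\log d)^6\rceil$ it gives time $d^{O(\log d/\log\log d)}$. By Theorem 4.1, binary mixtures with these last values of $k,d,s$ have statistical query complexity $d^{\Omega(\log d/\log\log d)}$.

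## 6 Concluding remarks

Independence and non-sparsity suffice for polynomial-time clustering at the optimal order of separation. The shapes of the marginal distributions need not be known, and need not be shared between populations. In the statistical query model, non-sparsity cannot be dropped.

The result has limitations. Its constants are very large, so it establishes a complexity bound and not a practical procedure. The algorithm needs valid bounds on $w$, $s$ and the noise scale. Separation is measured against the largest noise scale, whereas Chaudhuri and Rao (2008a) can exploit a smaller variance along the span of the centres. Finally, (C-ii) excludes a difference whose dense part is accompanied by a few much larger coordinates. We do not know whether the same running time is attainable in that case.

## Appendix A

This appendix proves the theorems from the propositions. Appendix B proves the propositions and the corollaries.

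**Proof of Theorem 2.1.** Condition on the conclusion of Theorem 3.1. We have $k\le1/w\le e^{t/2}$, $n_0\le2te^{t/2}$ and $t\ge17$.

Some population is missing from the $n_0$ observations with probability at most $ke^{-t}\le e^{-t/2}$. The test errs on some pair of them with probability at most $n_0^2e^{-2t}\le4t^2e^{-t}\le e^{-t/2}$. Outside these events, there is exactly one representative of each population.

Given the $n_0$ observations, consider the probability that the test errs on a new observation paired with at least one of them. Its expectation is at most $n_0e^{-2t}\le e^{-t}$. By Markov's inequality, it exceeds $e^{-t/2}$ with probability at most $e^{-t/2}$. Outside all these events,
$$\sum_iw_ie(i)\le e^{-t/2}\le w\varepsilon,$$
which gives (2.3). The total failure probability is at most $e^{-t}+3e^{-t/2}\le\varepsilon$. Since $w\varepsilon\le1/4$, we have $D\le(w\varepsilon)^{-C\gamma}$, which gives (2.2). ∎

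**Proof of Theorem 3.1.** Fix an assignment satisfying Proposition 3.1, and take $\delta=e^{-t}/(5760H^2)$. We show by downward induction that, unless a training step fails, the test of level $h$ satisfies
$$P_u(\text{reject})\le e^{-3ht}\ \text{ for small }u,\qquad P_u(\text{accept})\le\rho_{uh}^{-3ht}\ \text{ for targets }u.\tag{A.1}$$

First, (3.8) for all groups of a level implies (A.1). Given the training data and the type, the groups decide independently. If each errs with probability at most $\zeta\le1/16$, then at least half of them err with probability at most
$$2^{1440h}\zeta^{720h}\le\zeta^{360h}.$$
Apply this with $\zeta=e^{-t}$ for small types, and with $\zeta=\rho_{uh}^{-t/120}\le e^{-t/2}$ for targets. In particular, (A.1) holds at levels $H$ and $H-1$.

Now let $h\le H-2$, and assume (A.1) at all higher levels. A target of level $h$ is small at every level $g\ge h+2$. Hence $P_u(F=0)\le\sum_ge^{-3gt}\le1/2$, and (C-iii) follows.

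A far type $u$ is a target of some level $g\ge h+2$. Put $\rho=\rho_{ug}>\Lambda$. Then $\rho_{uh}=\Lambda^{g-h}\rho\le\rho^g$. By (3.2) and (A.1),
$$P_u(F=1)(4^t\|a_u\|^2)^2\le\rho^{-3gt}(12\rho^g)^{2t}\le e^{5t}\rho^{-gt}\le\eta.$$
Multiplying by $w_u$ and summing gives (C-iv). Propositions 3.2 and 3.3 now give (3.8) for each group of level $h$, except with probability $2\delta$ per group. This completes the induction.

There are at most $1440H^2$ groups. Including the assignment, the total failure probability is at most $e^{-t}$. The total cost is $(pD)^C$.

A type $(i,i)$ is small at all levels, so it is rejected with probability at most $\sum_he^{-3ht}\le e^{-2t}$. Any other type is a target of some level, so it is accepted with probability at most $\Lambda^{-3t}\le e^{-2t}$. ∎

**Proof of Theorem 4.1.** Put $N=4s$ and $b=n/\{4\log(4N/n)\}$. We first find $c_1,\dots,c_N\in\mathbb F_2^n$ such that

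1. for each nonzero $i\in\mathbb F_2^n$, at least $s$ indices $j$ have $c_j\cdot i=1$;
2. no nonempty $S\subset\{1,\dots,N\}$ with $|S|\le b$ has $\sum_{j\in S}c_j=0$.

Choose the $c_j$ independently and uniformly. By Hoeffding's inequality, the first property fails with probability at most $2^ne^{-s/2}<1/2$. With $\lambda=n/(4N)$, the number of sets of size at most $b$ is at most $\lambda^{-b}(1+\lambda)^N\le e^{n/2}$. Thus the second property fails with probability at most $e^{n/2}2^{-n}<1/2$. Fix vectors with both properties.

The family is indexed by an injection $\iota:\{1,\dots,N\}\to\{1,\dots,d\}$ and signs $y\in\{-1,1\}^N$. Its populations are indexed by $i\in\mathbb F_2^n$. In $\pi_i$, feature $\iota(j)$ has mean $\theta y_j(-1)^{c_j\cdot i}$, and all other features have mean zero. Two mean vectors differ by exactly $2\theta$ in absolute value on at least $s$ coordinates, and agree elsewhere. This gives (1.1) and $\Delta^2\ge4\theta^2s$.

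Choose $(\iota,y)$ uniformly. Let $E_0$ denote expectation under the uniform distribution on $\{-1,1\}^d$, and let $\hat f(S)=E_0\{f(x)\prod_{j\in S}x_j\}$. Fourier expansion gives
$$E_if-E_0f=\sum_{S\ne\emptyset}\theta^{|S|}\Big(\prod_{j\in S}y_j\Big)(-1)^{i\cdot\sum_{j\in S}c_j}\,\hat f(\iota(S)).\tag{A.2}$$
The terms are orthogonal as functions of $y$. The set $\iota(S)$ is uniform among sets of its size, and $\binom Nr/\binom dr\le(N/d)^r$. Parseval's identity therefore yields
$$E_{\iota,y}(E_if-E_0f)^2\le(N/d)E_0f^2.\tag{A.3}$$
Averaging (A.2) over $i$ removes every $S$ with $\sum_{j\in S}c_j\ne0$, so only sets of size greater than $b$ remain. The same calculation gives
$$E_{\iota,y}\Big(\frac1k\sum_iE_if-E_0f\Big)^2\le(N/d)^bE_0f^2.\tag{A.4}$$

Run the algorithm with every query $f$ answered by $E_0f$. Its queries and its output are then independent of $(\iota,y)$. By (A.4), all these answers are valid except with probability at most $Q\alpha^{-2}(N/d)^b$.

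Let $f_a(x)$ be the probability that this output assigns label $a$ to $x$. Put
$$Y=\frac1k\sum_i\sum_a(E_if_a-E_0f_a)^2.$$
Since $\sum_af_a^2\le1$, (A.3) gives $E(Y)\le N/d\le1/12$. Suppose that the average error rate is at most $1/10$ under a matching $i\mapsto a(i)$. Jensen's inequality then gives
$$Y\ge\Big\{\frac1k\sum_i(E_if_{a(i)}-E_0f_{a(i)})\Big\}^2\ge(0.9-1/k)^2>1/2.$$
This has probability at most $1/6$.

Finally, consider the oracle that answers $E_0f$ whenever that answer is valid, and gives the true expectation otherwise. Against it, the average success probability is at most $1/6+Q\alpha^{-2}(N/d)^b$. Hence $Q/\alpha^2\ge\frac12(d/N)^b\ge\frac12k^{\gamma_*}$, where we used $4\log2<3$. ∎

## Appendix B

**Proof of Proposition 3.1.** From $H\le4\ell$ and $\ell^4\le s/(C_0t)$ we get
$$q_hs\ge\frac{s/t}{153600\,\ell^3}\ge\frac{C_0^{3/4}}{153600}\Big(\frac st\Big)^{1/4}\ge\frac{\Lambda^3}\tau\ge\Lambda^3\ell.\tag{B.1}$$
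By (C-ii), $\|\nu_{uj}\|^2/\kappa_h^2\le\rho_{uh}/(q_hs)$. This proves the first claim.

Let $y_1,\dots,y_d\ge0$ have sum $y_+>0$ and maximum at most $y_+/s$. Let $S$ be a set of at least $t/2$ blocks of one group. The sum of the $y_j$ assigned to these blocks has independent summands and mean $|S|q_hy_+$. By Chernoff's inequalities and (B.1), it lies between half and twice its mean, except with probability at most
$$2\exp(-|S|q_hs/8)\le2\exp(-t\Lambda^3\ell/16).$$
Apply this to $y_j=\|\nu_{uj}\|^2$ for each type with $\nu_u\ne0$. Apply it also to $y_j=m$, which is allowed because $s\le d$. There are at most $(e^t+1)\cdot1440H^2\cdot2^t$ cases, so the total failure probability is at most $e^{-t}/2$.

Taking all $t$ blocks gives (3.1). The arithmetic–geometric mean inequality then gives the upper bound in (3.2). Fewer than $t/2$ blocks have $\|a_{ub}\|^2-1<\rho_{uh}/2$, since otherwise their union would violate the lower estimate above. Every block has $\|a_{ub}\|\ge1$, so the lower bound in (3.2) follows. Types with $\nu_u=0$ satisfy the claims trivially. ∎

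The next lemma uses only second moments of the $z_j$.

**Lemma B.1.** *For every group and every type $u$:*

1. $E_u(VV^T)\preceq2^t\|a_u\|^2I$;
2. $E_u|a_u^TV|^{-1/2}\le6^t/\|a_u\|$;
3. $E_u(f^TT^{(r)}f')^2\le(4^t\|a_u\|^2)^2$ *for all $r\le t$ and all unit vectors $f,f'$.*

**Proof.** The $v_b$ are independent, $\mathrm{Var}_u(v_b)\preceq I$ and $\|a_{ub}\|\ge1$. Thus $\|E_u(v_bv_b^T)\|\le2\|a_{ub}\|^2$, and taking tensor products proves part 1.

For part 2, put $\lambda=\|a_{ub}\|^2-1$. Then $a_{ub}^Tv_b=\xi_b+Y$, where $Y$ is independent of $\xi_b$, with mean $\lambda$ and variance at most $\lambda$. For every real $y$ we have $E|\xi_b+y|^{-1/2}\le2$. When $\lambda\le8$, this gives
$$E_u|a_{ub}^Tv_b|^{-1/2}\le6(1+\lambda)^{-1/2}.\tag{B.2}$$
When $\lambda>8$, Chebyshev's inequality gives $P(Y<\lambda/2)\le4/\lambda$. The left side of (B.2) is then at most $(2/\lambda)^{1/2}+8/\lambda$, so (B.2) again holds. Multiplying over the blocks proves part 2.

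For part 3, write $T_b=T_b^\circ+\tau J_b$, where $J_b=\mathrm{diag}(0,I_{p_b})$. Let $B$ be symmetric with Frobenius norm $\|B\|_F\le1$, and let $B_{00}$ be its first diagonal entry. Obtain $B'$ by setting to zero this entry and the diagonal submatrices of all features. Writing $a=a_{ub}$ and $v_b=a+\zeta$, we have
$$\langle B,T_b^\circ\rangle=(B_{00}+a^TB'a)+2a^TB'\zeta+\zeta^TB'\zeta.$$
By independence, the three terms are orthogonal in $L^2$. Their second moments are at most $\|a\|^4$, $4\|a\|^2$ and $2$, respectively. For the first we used that the first coordinate of $a$ is $1$. For the last we used
$$E(\zeta^TB'\zeta)^2=2\sum_{j\ne j'}\mathrm{tr}\{B_{jj'}\mathrm{Var}(\zeta_{j'})B_{j'j}\mathrm{Var}(\zeta_j)\}\le2\|B'\|_F^2,$$
where $\xi_b$ counts as one more feature. Hence $E_u\langle B,T_b^\circ\rangle^2\le7\|a_{ub}\|^4\|B\|_F^2$. Symmetrization extends this to every $B$.

The second-moment operator of a tensor product of independent vectors is the tensor product of their second-moment operators. Therefore, for $S\subset\{1,\dots,r\}$ and any matrix $B$,
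$$E_u\Big\langle B,\bigotimes_{b\le r,\,b\notin S}T_b^\circ\Big\rangle^2\le\|B\|_F^2\prod_{b\le r,\,b\notin S}7\|a_{ub}\|^4.\tag{B.3}$$

Expand $f^TT^{(r)}f'$ according to the set $S$ of factors in which $\tau J_b$ is chosen. The corresponding term is $\tau^{|S|}\langle B_S,\bigotimes_{b\notin S}T_b^\circ\rangle$ with $B_S=\sum_cf_cf_c'^T$. Here $c$ runs over the multi-indices retained by $\bigotimes_{b\in S}J_b$, and $f_c,f'_c$ are the corresponding slices of $f,f'$. The Cauchy–Schwarz inequality gives $\|B_S\|_F\le\sum_c\|f_c\|\|f'_c\|\le1$. By (B.3) and Minkowski's inequality,
$$\{E_u(f^TT^{(r)}f')^2\}^{1/2}\le\prod_{b\le r}(\tau+\sqrt7\|a_{ub}\|^2)\le4^t\|a_u\|^2.\qquad∎$$

**Proof of Proposition 3.2.** Define
$$M_r=\sum_{u\text{ not far}}\omega_u\bigotimes_{b\le r}(a_{ub}a_{ub}^T+K_{ub}).$$

*Estimation error.* By (3.3), part 3 of Lemma B.1 and (C-iv), we have $\|E(FT^{(r)})-M_r\|\le\eta$. Also, (3.2) and (C-iv) give
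$$\sum_u\omega_u(4^t\|a_u\|^2)^2\le(12\Lambda^3)^{2t}+\eta\le e^{366t}.\tag{B.4}$$
Condition on the earlier steps, and suppose that $\dim W_{r-1}\le D$. In an orthonormal basis of $U_r$, each entry of the compression of $FT^{(r)}$ has second moment at most $e^{366t}$. With $N$ fresh pairs, the sampling error therefore exceeds $\eta$ in Frobenius norm with probability at most
$$D^2(1+p)^2e^{366t}/(N\eta^2).$$
This is at most $\delta/t$ for some $N\le(pD/\delta)^C$. Outside that event,
$$\|\hat M_r-M_r|_{U_r}\|\le2\eta,\tag{B.5}$$
where $M_r|_{U_r}$ denotes the compression.

*Dimension.* Expand each tensor product in $M_r$ according to the set $S$ of factors in which $K_{ub}$ is chosen. The term indexed by $S$ has rank at most $\prod_{b\in S}p_b$. By (3.2) and (3.4), its norm is at most $\tau^{|S|}(3\Lambda^3)^t$. Put
$$j_0=\lfloor820t/\log(s/t)\rfloor,$$
so that $\tau^{j_0+1}\le e^{-205t}$. The terms with $|S|>j_0$ have total norm at most $\tau^{j_0+1}(6\Lambda^3)^t\le\eta$. Since $\sum_bp_b\le p$, the remaining terms have total rank at most
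$$e^t\sum_{|S|\le j_0}\prod_{b\in S}p_b\le e^t\Big(\frac pt\Big)^{j_0}\prod_b\Big(1+\frac{tp_b}p\Big)\le e^{2t}\Big(\frac pt\Big)^{j_0}\le D.$$
By (B.5), $\hat M_r$ is within $3\eta$ of a symmetric matrix of rank at most $D$. Weyl's inequality gives $\dim W_r\le D$. By induction, this bound and (B.5) hold for all $r$ with probability at least $1-\delta$. The bound on the cost follows from (3.5).

*Approximation.* Let $u$ be a target, and put $a^{(r)}=a_{u1}\otimes\cdots\otimes a_{ur}$. By (3.4), every term in the expansion of $M_r$ is positive semidefinite. Hence $M_r\succeq\omega_ua^{(r)}a^{(r)T}$.

Let $y$ be the projection of $a^{(r)}$ onto the orthogonal complement of $W_r$ in $U_r$. By (B.5) and the definition of $W_r$,
$$\omega_u\|y\|^4=\omega_u(y^Ta^{(r)})^2\le y^TM_ry\le5\eta\|y\|^2.$$
Pythagoras' theorem now gives
$$\mathrm{dist}(a^{(r)},W_r)^2\le\|a_{ur}\|^2\,\mathrm{dist}(a^{(r-1)},W_{r-1})^2+5\eta/\omega_u.$$
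Divide by $\|a^{(r)}\|^2\ge1$ and iterate. By (C-iii),
$$\mathrm{dist}(a_u,W_t)^2/\|a_u\|^2\le5t\eta e^{2t}\le e^{-20t}.\qquad∎$$

**Proof of Proposition 3.3.** *The two highest levels.* For $h\ge H-1$ we have $\Lambda^{h-1}\ge p/t$, and hence $q_hp/\kappa_h^2\le1$. For small $u$, (3.1) and the arithmetic–geometric mean inequality give
$$E_u\|V\|^2\le\prod_b\big(\|a_{ub}\|^2+1/3+p_b/\kappa_h^2\big)\le6^t.$$
Thus $P_u(\text{reject})\le2\cdot6^t/\Theta\le e^{-t}$.

For a target, acceptance implies $|a_u^TV|\le\|a_u\|\Theta^{1/2}$. Part 2 of Lemma B.1, Markov's inequality and (3.2) give
$$P_u(\text{accept})\le6^te^{2t}\|a_u\|^{-1/2}\le e^{4t}(\rho_{uh}/2)^{-t/8}\le\rho_{uh}^{-t/120},$$
because $\rho_{uh}>e^{60}$.

*Training at the other levels.* For $A\succeq0$,
$$F(1-\phi^TA\phi/\Theta)_+=\int_0^1\mathbf 1\{F=1,\ \langle A,\phi\phi^T\rangle\le\Theta y\}\,dy.$$
These events are half-spaces in the variable $\phi\phi^T$, intersected with a fixed event. They form a class of VC dimension at most $D^2+1$. For a class of VC dimension $v$, a number of observations polynomial in $v$, $1/\beta$ and $\log(1/\delta)$ estimates all its probabilities within $\beta$, with probability at least $1-\delta/2$ (Vapnik and Chervonenkis, 1971). On that event, $\sup_{A\succeq0}|\hat L(A)-L(A)|\le\beta$.

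Since $\hat L(0)\le1$, the constraint $\mathrm{tr}(A)\le1/\beta$ does not change the minimum of $\hat L$. Consequently,
$$L(\hat A)\le\inf_{A\succeq0}L(A)+3\beta.\tag{B.6}$$

By part 1 of Lemma B.1 and (B.4), $E(F\|\phi\|^2)\le De^{366t}$. By Markov's inequality, with probability at least $1-\delta/2$, the function $\hat L$ is $(D/\delta)^C$-Lipschitz in the Frobenius norm. The feasible set has diameter at most $2/\beta$, and projection onto it needs one eigen-decomposition. The projected subgradient method therefore finds $\hat A$ within the stated cost.

*Small types.* Part 1 of Lemma B.1 and (3.2) give $E_u(\phi\phi^T)\preceq6^tI$. Hence
$$P_u(\text{reject})\le2\cdot6^t\,\mathrm{tr}(\hat A)/\Theta\le2\cdot6^te^{-4t}\le e^{-t}.$$

*Targets.* Put $\bar a=a_u/\|a_u\|$, and let $f$ be its projection onto $W_t$. We also write $f$ for its coordinate vector, so that $f^T\phi=f^TV$. Part 2 of Lemma B.1 gives
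$$P_u(|\bar a^TV|\le e^{-8t}\|a_u\|)\le6^te^{-4t}\le e^{-2t}.$$
Part 1 and (3.6) give
$$P_u\{|(\bar a-f)^TV|\ge e^{-8t}\|a_u\|/2\}\le4\cdot2^te^{-4t}\le e^{-2t}.$$
By (3.2), $\|a_u\|^2\ge e^{29t}$. Thus, with probability at least $1-2e^{-2t}$,
$$(f^T\phi)^2\ge e^{-16t}\|a_u\|^2/4\ge\Theta.\tag{B.7}$$

Now replace $\hat A$ by $\hat A+ff^T$ in (3.7). The penalty increases by at most $\beta$, and the loss of no pair increases. The loss falls by at least $1/2$ for a pair with $F=1$, $\phi^T\hat A\phi\le\Theta/2$ and $(f^T\phi)^2\ge\Theta$. Since $F$ and $\phi$ are independent given $u$, (B.6) implies
$$\tfrac12\omega_uP_u\{\phi^T\hat A\phi\le\Theta/2,\ (f^T\phi)^2\ge\Theta\}\le4\beta.$$
Together with (B.7) and (C-iii), this gives $P_u(\text{accept})\le10e^{-2t}\le e^{-t}$. Finally, $e^{-t}\le\rho_{uh}^{-t/120}$ because $\rho_{uh}\le\Lambda^2=e^{120}$. ∎

**Proofs of Corollaries 2.1 and 2.3.** For (I), $\mathrm{Var}(z_j)\le1$ and $\nu_{ii'}=(\mu_i-\mu_{i'})/(\sqrt2\sigma)$. For (III), $\mathrm{Var}(x_j)+\mathrm{Var}(x_j^2)\le2$ in each population, so $\mathrm{tr}\{\mathrm{Var}(z_j)\}\le1$. For (IV), $\mathrm{Var}(\mathbf e_{x_j})\preceq I_m$, so $\mathrm{Var}(z_j)\preceq I_m$. The formulas for $\nu_{ii'j}$ follow from (1.2), and Theorem 2.1 applies in each case. ∎

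**Proof of Corollary 2.2.** Assumption (A-i) holds because $|z_j|\le1$. Write $x_j-x_j'=\mu_{ij}-\mu_{i'j}+\zeta$. Then $\zeta$ is symmetric and $P(|\zeta|\le2R)\ge1/4$. By symmetry, the clipped difference has mean zero when the two centres coincide. Therefore
$$|\nu_{ii'j}|=\frac1{4R}\int_0^{|\mu_{ij}-\mu_{i'j}|}P(|y+\zeta|<4R)\,dy.$$
The integrand is at least $1/4$ for $0\le y<2R$. Put $y_j=|\mu_{ij}-\mu_{i'j}|/R$ and $\tilde y_j=\min(y_j,2)$. It follows that
$$\tilde y_j/16\le|\nu_{ii'j}|\le\min(y_j/4,1)\le\tilde y_j/2.$$

If $\|y\|_\infty\le2$, then $\tilde y=y$. Otherwise $\tilde y_j\ge2y_j/\|y\|_\infty$, and (1.1) gives $\|\tilde y\|^2\ge4s$. In both cases,
$$\|\tilde y\|^2\ge256C_0t\qquad\text{and}\qquad\|\tilde y\|^2\ge s\|\tilde y\|_\infty^2.$$
Hence (C-i) holds, and (C-ii) holds with $s/64$ in place of $s$. This replacement at most doubles $\gamma$, so Theorem 2.1 gives the claim. ∎
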